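\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{cond}{Condition}
\newtheorem{lem}{Lemma}
\newtheorem{exa}{Example}
\newtheorem{crol}{Corollary}
\newenvironment{proof}[1][Proof]{\par\noindent{\bf #1:}}{\hfill$\Box$\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\FI}{\mathcal{I}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Maximum Likelihood Voting is Asymptotically Utilitarian}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a {\em random utility model}, agents hold real-valued utilities for $m$ alternatives and report only their order. We show that for large $m$, maximum likelihood recovers the utilities that the reports leave out. With normal noise, bounded means and any number $n\ge2$ of agents, the maximum likelihood estimator divided by $\sqrt{n/(n-1)}$ equals the vector of the agents' unobserved average utilities, up to a common shift and a squared error of order $(\log\log m)/n$ summed over all alternatives. This order is optimal, even among estimators that know the true parameters. With probability tending to one, maximum likelihood elects the alternative with the largest total utility, even when there are only two agents. For a class of log-concave models that includes Plackett-Luce, we also show that when $m$ and $n$ both grow, maximum likelihood attains the minimax risk of an observer who sees the utilities, with the exact constant.
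\end{abstract}

\section{Introduction}

Rank aggregation is often carried out by a small group that faces a long list, as when a few judges order a pool of submissions. The agents may know how much they value each alternative, but they are asked only for an order. What is lost in this way matters to both of the main approaches to social choice. In the tradition of Condorcet, votes are evidence about a ground truth, and a rule should extract as much of this evidence as possible~\cite{Young}. In the utilitarian tradition, votes stand in for utilities, and a rule should select the alternative with the largest total utility~\cite{PR}.

The {\em random utility model} (RUM) of Thurstone~\cite{Thurstone} accommodates both views. Agent $i\le n$ has utility
\[
X^i_j=\theta_j+\zeta^i_j
\]
for alternative $j\le m$, where $\theta$ is unknown and the noise terms $\zeta^i_j$ are i.i.d. She reports the order $\pi^i$ of her utilities. The {\em welfare} vector is $W=\frac1n\sum_iX^i$. If the noise represents taste, then $W$ is what a utilitarian wants to know. If it represents error and is normal, then $W$ is a sufficient statistic for $\theta$.

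Azari Soufiani, Parkes and Xia~\cite{APX} developed the maximum likelihood estimator (MLE) of a general RUM as a voting rule. They proved that the log-likelihood is concave when the noise is log-concave, and gave a Monte Carlo EM algorithm that imputes the missing utilities. They assessed its accuracy by experiments with normal noise.

Hajek, Oh and Xu~\cite{HOX} derived a lower bound for estimating $\theta$ from an oracle that reveals the utilities. For Plackett-Luce (P-L) they matched it up to a logarithmic factor. With full rankings their bound on the squared error is $O(m\log m/n)$, provided that $n$ is at least of order $\log m$, and their simulations suggest that long rankings achieve the oracle risk. Error bounds are also known for top choices in general RUMs~\cite{VY}, and exact constants for pairwise logistic comparisons~\cite{GSZ}. The efficiency of rank methods is a classical subject when the number of parameters is fixed~\cite{CS,BR,HB}. Here there is one parameter for every $n$ latent observations, as in the problem of Neyman and Scott~\cite{NS}.

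On the utilitarian side, every ordinal rule loses a factor $\Omega(\sqrt m)$ of welfare in the worst case, while for a known neutral distribution of utilities the best rule is a scoring rule tuned to that distribution~\cite{Boutilier}. Suitable scoring rules are utilitarian in the limit of large electorates~\cite{Pivato}. Approximation guarantees are available for unknown i.i.d.\ utilities~\cite{Gonczarowski} and for P-L voters~\cite{AG}. To our knowledge, no earlier result identifies the utilitarian winner from a fixed number of rankings when the alternatives have unknown and unequal means.

\subsection{Our Contributions}

Our main results concern the normal model with bounded means, and hold as $m\to\infty$, uniformly in $n\ge2$. Theorem~\ref{thm:main} shows that the MLE, divided by $\sqrt{n/(n-1)}$, recovers $W$ with total squared error $O((\log\log m)/n)$. For comparison, the squared distance from $W$ to $\theta$ is about $m/n$. Theorem~\ref{thm:lower} shows that this rate cannot be improved at any $\theta$. Theorem~\ref{thm:winner} shows that the MLE ranking and the utilitarian ranking have the same winner, and agree exactly in a polynomial number of leading positions. The voting rule of~\cite{APX} therefore serves both traditions, with no modification or tuning.

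The proofs start from an exact identity. Conditionally on $W$, each agent's ranking again follows the normal model, with parameter $\sqrt{n/(n-1)}\,W$ in place of $\theta$. This makes the gradient of the log-likelihood nearly vanish at that random point. We combine the identity with a bound on the curvature of the log-likelihood that does not deteriorate with $m$.

Theorem~\ref{thm:general} treats smooth log-concave noise, including P-L. When $m$ and $n$ tend to infinity at any relative rate, the MLE over a box has risk $(1+o(1))\,m/(n\FI)$, where $\FI$ is the Fisher information of the noise. This is the minimax risk for an observer of the utilities. For full rankings it closes the gap in~\cite{HOX}, including the constant.

All results are asymptotic. They assume full rankings and a common noise distribution.

\section{RUMs and Conditional Utilities}

The preference profile is $D=(\pi^1,\dots,\pi^n)$, and the log-likelihood of $\eta\in\mathbb R^m$ is $l(\eta)=\sum_i\log\Pr(\pi^i\mid\eta)$. It is unchanged by adding a constant to $\eta$, so errors are measured after applying the projection $P$ onto $\one^\perp$. Unmarked norms are Euclidean.

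We fix $B>0$ and assume that $\theta\in[-B,B]^m$. Limits are taken as $m\to\infty$ along arbitrary sequences $\theta(m)$ and $n(m)\ge2$, and ``w.h.p.'' means with probability tending to one. The positive constants $c,C$ depend only on $B$ and the noise distribution, and may change from line to line. We assume the following throughout.

\begin{cond}\label{cond}
The noise has density $f=e^{-V}$, where $V\in C^3(\mathbb R)$, $V''>0$, and $|V'''|\le LV''$ for some $L$.
\end{cond}

\begin{exa}
Condition~\ref{cond} holds for normal noise, for logistic noise, and for the Gumbel noise $V(z)=z+e^{-z}$ that generates P-L. It does not hold for Laplace noise.
\end{exa}

Integrating the condition, in the last two cases from the minimizer of $V$, gives
\begin{equation}\label{eq:V}
V''(z+s)\le e^{L|s|}V''(z),\qquad V''\le C+L|V'|,\qquad |V'(z)|\le C(1+|z|+|V(z)|).
\end{equation}
Thus $V'(\zeta)$ and $V''(\zeta)$ have moments of all orders, $\E V'(\zeta)=0$, and $\FI=\E V'(\zeta)^2=\E V''(\zeta)$.

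Let $\nu_{\pi,\eta}$ be the law of an agent's utilities under parameter $\eta$, conditioned on the ranking $\pi$. For $x\sim\nu_{\pi,\eta}$, apply $V'$ and $V''$ coordinatewise and put $d=\E V''(x-\eta)$ and $\Sigma=\Sigma_\pi(\eta)=\Cov(V'(x-\eta))$. Differentiation under the integral gives
\begin{equation}\label{eq:score}
\nabla\log\Pr(\pi\mid\eta)=\E V'(x-\eta),\qquad \nabla^2\log\Pr(\pi\mid\eta)=\Sigma-\diag(d).
\end{equation}
Shift invariance gives $\Sigma\one=d$, and concavity~\cite[Theorem 1]{APX} gives $0\preceq\Sigma\preceq\diag(d)$. The support of $\nu_{\pi,\eta}$ is a convex cone, so the Brascamp-Lieb inequality~\cite{BL} applies: for locally Lipschitz $F$,
\begin{equation}\label{eq:BL}
\Var F(x)\le\E\sum_j\frac{(\partial_jF(x))^2}{V''(x_j-\eta_j)}.
\end{equation}

When a single fixed ranking is under discussion, we number the alternatives by position, so that $x_1>\dots>x_m$. We use a version of R\'enyi's representation of order statistics~\cite{Renyi}. Let
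\[
U_0=1,\qquad U_j(t)=\int_t^\infty f(s-\eta_j)U_{j-1}(s)\,ds,\qquad \lambda_j=-(\log U_j)'.
\]
Given independent standard exponentials $E_1,\dots,E_m$, define $x=x(\eta)$ from the bottom up by $x_{m+1}=-\infty$ and
\begin{equation}\label{eq:rep}
\int_{x_{j+1}}^{x_j}\lambda_j(t)\,dt=E_j .
\end{equation}

\begin{lem}\label{lem:couple}
The vector $x(\eta)$ has law $\nu_{\pi,\eta}$, and the following hold.

(a) For $j<m$, $\partial x_j/\partial x_{j+1}=\lambda_j(x_{j+1})/\lambda_j(x_j)\in(0,1]$.

(b) Each $\lambda_j(t)$ is nonincreasing in $\eta$, and $\|x(\eta)-x(\tilde\eta)\|_\infty\le\|\eta-\tilde\eta\|_\infty$.

(c) All entries of $\Sigma$ are nonnegative.

(d) Raising $\eta_1,\dots,\eta_k$ by a common amount does not decrease any expected gap $\E(x_j-x_{j+1})$.
\end{lem}
\begin{proof}
Under $\nu_{\pi,\eta}$, given the lower coordinates, $x_j$ exceeds $t\ge x_{j+1}$ with probability $U_j(t)/U_j(x_{j+1})$. This identifies the law. Products and tail integrals preserve log-concavity, so $\lambda_j$ is positive and nondecreasing. Differentiating~\eqref{eq:rep} gives (a).

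If $\eta\le\tilde\eta$, then $f(t-\eta_j)/f(t-\tilde\eta_j)$ is nonincreasing in $t$. Monotonicity of a ratio passes to the ratio of tail integrals, so by induction $U_j/\tilde U_j$ is nonincreasing. That is, $\lambda_j\ge\tilde\lambda_j$. By~\eqref{eq:rep}, $x(\eta)$ is nondecreasing in $\eta$. Since also $x(\eta+s\one)=x(\eta)+s\one$, we get (b). Each $x_j$ is nondecreasing in the independent variables $E_1,\dots,E_m$, so Harris's inequality gives (c).

For (d), let the amount be $s$ and suppose $j\le k$. Then $\lambda_j$ is translated by $s$, while by (b) the point $x_{j+1}$ moves up by at most $s$. By (a), the gap is a nonincreasing function of the location of $x_{j+1}$ relative to $\lambda_j$, so it does not decrease. For $j>k$, apply this argument to the reflected vector $(-x_m,\dots,-x_1)$. Up to a common shift, its first $m-k$ parameters are raised by $s$.
\end{proof}

\section{Welfare Recovery and Strong Concavity}\label{sec:main}

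In this section and the next, the noise is standard normal. (Any other common variance only rescales the utilities.) Write $M=M_\pi(\eta)$ for the mean of $\nu_{\pi,\eta}$. The gradient in~\eqref{eq:score} is now $M-\eta$. The matrix $\Sigma$ is both the covariance of $x$ and the Jacobian of $M$, and it satisfies $\Sigma\one=\one$ and $0\preceq\Sigma\preceq I$. Put
\[
\alpha=\sqrt{n/(n-1)},\qquad \theta^*=\alpha W,\qquad Z^i=\alpha(X^i-W),\qquad r=(\log m)^{1/4}.
\]

\begin{thm}\label{thm:main}
In the normal model, w.h.p.\ the maximizer $\hat\theta$ of $l$ over $\mathbb R^m$ exists and is unique up to a common shift. It satisfies
\[
\big\|P(\hat\theta/\alpha-W)\big\|^2=O_P\Big(\frac{\log\log m}{n}\Big).
\]
\end{thm}

We bound the gradient of $l$ at $\theta^*$, and then its curvature within distance $r$ of $\theta^*$.

\subsection{The Gradient}

Let $X_{(1)}>\dots>X_{(m)}$ be one agent's sorted utilities, and let $s_k=\sqrt{\log(em/k)}$. For equal means the following estimate, and the $\log\log m$ that it produces, are well known; see~\cite{BobkovLedoux}.

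\begin{lem}\label{lem:order}
There are numbers $q_1,\dots,q_m$, depending on $\theta$, such that for $k\le(m+1)/2$ both $X_{(k)}-q_k$ and $X_{(m+1-k)}-q_{m+1-k}$ have $L^8$ norm at most $C/(s_k\sqrt k)$.
\end{lem}
\begin{proof}
By reflection it suffices to treat $X_{(k)}$. Let $\phi$ and $\bar\Phi$ be the normal density and tail function. The hazard rate $h=\phi/\bar\Phi$ is increasing, is at most $1+z^+$, and is of order $1+z^+$ when $z$ is bounded below. The number of utilities above $t$ has mean $\Lambda(t)=\sum_j\bar\Phi(t-\theta_j)$, and
\begin{equation}\label{eq:hazard}
h(t-B)\le-(\log\Lambda)'(t)\le h(t+B).
\end{equation}
Define $q_k$ by $\Lambda(q_k)=k$. Then $|q_k-\bar\Phi^{-1}(k/m)|\le B$, so $q_k\ge-B-1$ and $cs_k\le1+q_k^+\le Cs_k$.

Let $v=\log(\Lambda(X_{(k)})/k)$. Chernoff's bounds for sums of independent indicators give
\[
\Pr(\pm v\ge w)\le\exp\big(-k(e^{\pm w}-1\mp w)\big)\qquad(w>0),
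\]
so $v$ has $L^8$ norm at most $C/\sqrt k$. Suppose that $X_{(k)}\ge-B-1$. On the upper half of the interval between $X_{(k)}$ and $q_k$ we have $h(t-B)\ge cs_k$, so~\eqref{eq:hazard} gives $|v|\ge cs_k|X_{(k)}-q_k|$. The remaining event has probability at most $e^{-cm}$ by Hoeffding's inequality, and its contribution is negligible by Cauchy-Schwarz.
\end{proof}

If agent $i$ ranks alternative $j$ in position $k$, let $e^i_j=X^i_j-q_k$. Since $\sum_{k\le m}1/(ks_k^2)$ is of order $\log\log m$, Minkowski's inequality gives
\begin{equation}\label{eq:e}
\E\|e^i\|^2\le(\E\|e^i\|^4)^{1/2}\le C\log\log m .
\end{equation}

\begin{lem}\label{lem:grad}
Let $g=\nabla l(\theta^*)/n$ and $R^i=M_{\pi^i}(\theta^*)-\alpha X^i$. For every $j$,
\[
\E[g_j^2\mid W]\le\tfrac4n\,\E[(e^1_j)^2\mid W].
\]
Moreover $n\E\|g\|^2$ and $\E\|R^i\|^2=\E\tr\Sigma_{\pi^i}(\theta^*)$ are at most $C\log\log m$.
\end{lem}
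\begin{proof}
The vectors $Z^1,\dots,Z^n$ are jointly normal and independent of $W$. Each is $N(0,I)$, and $\Cov(Z^i,Z^{i'})=-I/(n-1)$ for $i\ne i'$. Hence, given $W$, the vector $\alpha X^i=\theta^*+Z^i$ is $N(\theta^*,I)$. Its order is $\pi^i$. It follows that
\begin{equation}\label{eq:key}
\text{given $W$ and $\pi^i$, the vector $\alpha X^i$ has law $\nu_{\pi^i,\theta^*}$.}
\end{equation}
So $\E[R^i\mid W]=0$ and $\E\|R^i\|^2=\E\tr\Sigma_{\pi^i}(\theta^*)$. A conditional mean minimizes squared error, and $X^i_j-e^i_j$ is a function of $\pi^i$. Therefore $\E[(R^i_j)^2\mid W]\le\alpha^2\E[(e^i_j)^2\mid W]$.

The vectors $\alpha X^i$ average to $\theta^*$, so $g=\frac1n\sum_iR^i$. Given $W$, we can write $R^i_j=F(Z^i)$ for one mean-zero function $F$. Gebelein's inequality~\cite{Gebelein}, which follows from the Hermite expansion, states that $|\E F(Z)F(Z')|\le|\rho|\,\E F(Z)^2$ for jointly normal standard vectors with cross-covariance $\rho I$. With $|\rho|=1/(n-1)$ it gives $\E[g_j^2\mid W]\le\frac2n\E[(R^1_j)^2\mid W]$. Now use $\alpha^2\le2$ and~\eqref{eq:e}.
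\end{proof}

\subsection{The Curvature}

Given a ranking and $1\le k<m$, let $\one_k$ be the indicator vector of its first $k$ alternatives. Put $S_k(v)=\one_k\cdot Pv$, $\hat k=\min(k,m-k)$ and $b_k=\hat k\,s_{\hat k}$. Then
\begin{equation}\label{eq:S}
\|P\one_k\|\le\sqrt{\hat k},\qquad |S_k(v)|\le\sqrt{\hat k}\,\|v\|,\qquad r\sqrt{\hat k}=o(b_k)\ \text{ uniformly in }k,
\end{equation}
where the last relation holds because $\hat k s_{\hat k}^2\ge\log m$.

The next lemma is deterministic. Its proof uses a monotone eigenvector, as in the theory of monotone Markov chains~\cite{KK}, and the fact that rescaling utilities preserves their order.

\begin{lem}\label{lem:gap}
Fix $\pi$ and let $\tau=(\tr\Sigma)^{1/2}$. Then $\tau$ is a $1$-Lipschitz function of $\eta$. If $0<\kappa\le1$ and
\[
S_k(M-\eta)\ge\max\big\{\kappa S_k(M),\ 8\tau\sqrt{\hat k}\big\}\qquad\text{for all }1\le k<m,
\]
then the largest eigenvalue $\sigma$ of $\Sigma$ on $\one^\perp$ is at most $1-\kappa/4$.
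\end{lem}
\begin{proof}
For a unit vector $a$ let $T_a=\Cov(a\cdot x,\|x-M\|^2)$. By~\eqref{eq:BL} and Cauchy-Schwarz, $|T_a|\le2\tau$. The derivative of $\tau^2$ in direction $a$ is $T_a$, so $\tau$ is $1$-Lipschitz.

By Lemma~\ref{lem:couple}(d), $\Sigma\one_k$ is a nonincreasing vector. Hence $\Sigma$ acts on $\one^\perp$ by a nonnegative matrix in the basis $P\one_1,\dots,P\one_{m-1}$. By the Perron-Frobenius theorem, $\sigma$ has a unit eigenvector $a=\sum_k\beta_kP\one_k$ with all $\beta_k\ge0$. Write $p=M-\eta$. Since $\sum_k\beta_k\sqrt{\hat k}\ge1$, the hypothesis gives
\[
a\cdot p\ge8\tau>0,\qquad a\cdot p\ge\kappa\,a\cdot M .
\]
The vector field $x\mapsto x$ is tangent to every face of the cone $x_1>\dots>x_m$. The divergence theorem therefore gives $\E[F\,x\cdot(x-\eta)]=m\E F+\E[x\cdot\nabla F]$ for affine $F$. Take $F=a\cdot(x-M)$, and expand
\[
x\cdot(x-\eta)=\|x-M\|^2+(x-M)\cdot(M+p)+M\cdot p.
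\]
We obtain $T_a+\sigma\,a\cdot(M+p)=a\cdot M$. If $\sigma<1/2$ there is nothing to prove. Otherwise, as $\sigma\le1$,
\[
\frac{1-\sigma}{\kappa}\,a\cdot p\ \ge\ (1-\sigma)\,a\cdot M\ =\ \sigma\,a\cdot p+T_a\ \ge\ \frac{a\cdot p}2-2\tau\ \ge\ \frac{a\cdot p}4 .
\]
Dividing by $a\cdot p$ proves the lemma.
\end{proof}

\begin{lem}\label{lem:sums}
Define $S_k$ by the ranking $\pi^1$. W.h.p., $S_k(\alpha X^1)\le Cb_k$ and $S_k(Z^1)\ge cb_k$ for all $1\le k<m$.
\end{lem}
\begin{proof}
Since $-S_k(v)$ is the sum of $Pv$ over the last $m-k$ positions, reflection reduces the claim to $k\le m/2$. We drop the superscript. By~\eqref{eq:e}, $\|e\|\le r$ w.h.p., and the average of the $\zeta_j$ tends to zero in probability. Since $s_j^2=s_k^2+\log(k/j)$, we have $\sum_{j\le k}s_j\le Cks_k$. Hence w.h.p.
\[
S_k(X)\le\sum_{j\le k}q_j+r\sqrt k+(B+1)k\le Cb_k .
\]

Next we show that $S_k(\zeta)\ge cb_k$. Centering changes this sum by $o_P(1)k$ and can be ignored. Choose $\epsilon>0$ so small that $q_k-B\ge cs_k$ whenever $k\le\epsilon m$. For these $k$, the noise terms of the first $k$ alternatives sum to at least $k(q_k-B)-r\sqrt k\ge cb_k$. For $\epsilon m<k\le m/2$, Lemma~\ref{lem:order} applied at the two ends of the range shows that w.h.p.\ all $X_{(k)}$ lie in a fixed bounded interval. Uniformly for $t$ in that interval,
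\[
\frac1m\sum_j\zeta_j1\{X_j\ge t\}=\frac1m\sum_j\phi(t-\theta_j)+o_P(1).
\]
Indeed, the positive and negative parts of $\zeta_j$ give sums that are monotone in $t$ with Lipschitz expectations, so Chebyshev's inequality on a finite grid suffices. Taking $t=X_{(k)}$ gives a sum of at least $cm$, as required.

Finally, $Z=\zeta/\alpha+\omega/\sqrt n$, where $\omega\sim N(0,I)$ is formed from the noise of the other agents. It is independent of $\pi^1$. For any fixed $\delta>0$,
\[
\Pr\big(|S_k(\omega)|>\delta b_k\text{ for some }k\le m/2\big)\le2\sum_{k\le m/2}e^{-\delta^2ks_k^2/2}\to0,
\]
because $ks_k^2\ge\max(k,\log m)$. Since $\alpha\le\sqrt2$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Call agent $i$ {\em good} if she satisfies the bounds of Lemma~\ref{lem:sums}, $\|R^i\|\le r$, and $\tr\Sigma_{\pi^i}(\theta^*)\le r^2$. By Lemmas~\ref{lem:grad} and~\ref{lem:sums}, each agent is good w.h.p. By Markov's inequality, w.h.p.\ at least half of the agents are good.

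Let $i$ be good and $\|\eta-\theta^*\|\le r$. Since $M$ and $\tau$ are $1$-Lipschitz,
\[
\|M_{\pi^i}(\eta)-\alpha X^i\|\le2r,\qquad\|M_{\pi^i}(\eta)-\eta-Z^i\|\le3r,\qquad\tau\le2r .
\]
By~\eqref{eq:S}, the hypothesis of Lemma~\ref{lem:gap} then holds for large $m$, with $\kappa$ depending only on $B$. The other agents contribute concave terms to $l$. Thus w.h.p.\ $-\nabla^2l\succeq n\delta I$ on $\one^\perp$ throughout this ball, where $\delta=\kappa/8$. For $\Delta\perp\one$ with $\|\Delta\|\le r$,
\[
l(\theta^*+\Delta)-l(\theta^*)\le n\big(\|g\|\,\|\Delta\|-\delta\|\Delta\|^2/2\big).
\]
By Lemma~\ref{lem:grad}, w.h.p.\ the right side is negative when $\|\Delta\|=r$. By concavity, $l$ then has a unique maximizer $\hat\theta=\theta^*+\Delta$ with $\Delta\perp\one$, it lies in the ball, and
\begin{equation}\label{eq:Delta}
n\|\Delta\|^2\le4n\|g\|^2/\delta^2=O_P(\log\log m).
\end{equation}
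This proves the theorem.
\end{proof}

The vector $M_{\pi^i}(\hat\theta)$ is what the E-step of~\cite{APX} imputes for agent $i$ at convergence. It recovers her individual utilities.

\begin{crol}
For each agent $i$, $\|P(M_{\pi^i}(\hat\theta)/\alpha-X^i)\|^2=O_P(\log\log m)$. Also $\frac nm\|P(\hat\theta/\alpha-\theta)\|^2\to1$ in probability.
\end{crol}
\begin{proof}
We have $\|M_{\pi^i}(\hat\theta)-\alpha X^i\|\le\|R^i\|+\|\Delta\|$. The second claim follows from Theorem~\ref{thm:main}, since $n\|P(W-\theta)\|^2$ has the $\chi^2_{m-1}$ distribution.
\end{proof}

The factor $\alpha$ is a bias of the Neyman-Scott type~\cite{NS}. With two agents, the MLE overstates differences in welfare by a factor $\sqrt2$. A common factor does not affect the resulting order.

\subsection{Optimality}

\begin{thm}\label{thm:lower}
In the normal model, for large $m$, every $n\ge2$, every $\theta\in[-B,B]^m$, and every estimator $\hat W$ that depends on $D$ and $\theta$,
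\[
\Pr\Big(\|P(\hat W-W)\|^2\ge c\,\frac{\log\log m}{n}\Big)\ge c .
\]
\end{thm}
\begin{proof}
Consider one agent and a position $k\le m/8$. Let $\psi$ equal $0$ below $q_{4k}-1/s_k$, equal $1$ above $q_{4k}$, and be linear in between. Set $A=\sum_j[\psi(X_j)\zeta_j-\psi'(X_j)]$. By normal integration by parts and~\eqref{eq:hazard},
\[
\E A^2=\sum_j\E[\psi(X_j)^2+\psi'(X_j)^2]\le(1+s_k^2)\,\Lambda(q_{4k}-1/s_k)\le Cks_k^2 .
\]
The vector field $(\psi(x_1),\dots,\psi(x_m))$ is tangent to each hyperplane $x_j=x_{j'}$. The divergence theorem on the cone of $\pi$ thus gives $\E[A\mid\pi]=0$ and $\E[AX_{(k)}\mid\pi]=\E[\psi(X_{(k)})\mid\pi]$. The number of utilities above $q_{4k}$ has mean $4k$ and variance at most $4k$, so $\E\psi(X_{(k)})\ge1/2$. Cauchy-Schwarz now gives $\E\Var(X_{(k)}\mid\pi)\ge c/(ks_k^2)$.

Let $t=\frac1n\sum_i\tr\Sigma_{\pi^i}(\theta)$. Summing over $k$ gives $\E t\ge c\log\log m$. Since $\tr\Sigma_{\pi^i}(\theta)\le\E[\|e^i\|^2\mid\pi^i]$, the bound~\eqref{eq:e} gives $\E t^2\le C(\log\log m)^2$. By the Paley-Zygmund inequality, $t\ge c\log\log m$ with probability at least $c$.

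Given $D$, the vectors $X^i$ are independent with laws $\nu_{\pi^i,\theta}$. Hence $Y=\sqrt n\|P(\hat W-W)\|$ satisfies $\E[Y^2\mid D]\ge t-1$. It is a $1$-Lipschitz function of $(X^1,\dots,X^n)$, so $\Var(Y\mid D)\le1$ by the product form of~\eqref{eq:BL}. Chebyshev's inequality completes the proof.
\end{proof}

\section{The Utilitarian Winner}

Theorem~\ref{thm:main} does not by itself determine the winner. The two largest welfare values can differ by about $1/\sqrt{n\log m}$, which is less than the total error. We show that very little of this error falls on the alternatives that are in contention.

\begin{thm}\label{thm:winner}
In the normal model, w.h.p.\ the alternative that maximizes $\hat\theta_j$ is the one that maximizes $\sum_iX^i_j$. More generally, for any fixed $0\le\gamma<10^{-3}$, w.h.p.\ the rankings by $\hat\theta$ and by $W$ agree in their first $K=\lfloor m^\gamma\rfloor$ positions.
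\end{thm}

We have not optimized $\gamma$. The proof uses two lemmas. Let $G=\sqrt n\,W$, whose coordinates are independent normals of unit variance, and let $G_{(k)}$ be its $k$th largest coordinate.

\begin{lem}\label{lem:ties}
For $1\le k<m$ and $0\le u\le\sqrt{\log m}$, the number $N_k(u)$ of alternatives with $G_j\ge G_{(k)}-u$ satisfies $\E N_k(u)\le ke^{4u\sqrt{\log m}}+1/m$.
\end{lem}
\begin{proof}
Let $t_j\le G_{(k)}$ be the $k$th largest coordinate other than $G_j$. Exactly $k$ indices satisfy $G_j>t_j$. For every $z$ we have $\bar\Phi(z-u)\le e^{4u\sqrt{\log m}}\bar\Phi(z)+m^{-2}$. For $z\le3\sqrt{\log m}$ this follows from $h(z)\le1+z^+$, and for larger $z$ the left side is at most $m^{-2}$. Apply this to $\Pr(G_j\ge t_j-u\mid t_j)$ and sum over $j$.
\end{proof}

\begin{lem}\label{lem:fourth}
The random variable $Q=\max_j\E[(e^1_j)^4\mid W]$ satisfies $\E Q\le Cm^{-1/100}$.
\end{lem}
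\begin{proof}
Call the first and last $\lfloor m^{1/10}\rfloor$ positions {\em extreme}. For agent $1$, let $H=\sum_k(X_{(k)}-q_k)^4$, and let $H'$ be the same sum over the positions that are not extreme. Lemma~\ref{lem:order} gives $\E H^2\le C$ and $\E H'\le Cm^{-1/10}$.

Let $\mathcal E$ be the event that $\|W\|_\infty\le1.1\sqrt{\log m}$ and that agent $1$'s utilities in all extreme positions exceed $1.3\sqrt{\log m}$ in absolute value. Since $\Var W_j\le1/2$, the first requirement fails with probability at most $m^{-0.21+o(1)}$. The expected number of her utilities beyond each of $\pm1.3\sqrt{\log m}$ is $m^{0.155+o(1)}$. So Chebyshev's inequality gives $\Pr(\mathcal E^c)\le Cm^{-1/10}$.

On $\mathcal E$, an alternative $j$ in an extreme position has $|Z^1_j|>0.2\sqrt{\log m}$. Therefore, for every $j$,
\[
(e^1_j)^4\le H'+H1_{\mathcal E^c}+H\,1\{|Z^1_j|>0.2\sqrt{\log m}\}.
\]
As $Z^1$ is independent of $W$, the last term has conditional mean at most $(2m^{-1/50}\,\E[H^2\mid W])^{1/2}$. The resulting bound does not depend on $j$, and its expectation is at most $Cm^{-1/100}$.
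\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:winner}]
Write $\hat\theta=\theta^*+\Delta$ as before, with $\|\Delta\|\le r$. The MLE ranks alternatives by $G+\sqrt n\Delta/\alpha$. The equation $\nabla l(\hat\theta)=0$ reads
\[
\Delta=g+\bar\Sigma\Delta,\qquad\bar\Sigma=\frac1n\sum_i\int_0^1\Sigma_{\pi^i}(\theta^*+s\Delta)\,ds .
\]
Since $0\preceq\bar\Sigma\preceq I$, we have $\bar\Sigma^2\preceq\bar\Sigma$. Hence
\begin{equation}\label{eq:entry}
|\Delta_j|\le|g_j|+\sqrt{v_j}\,\|\Delta\|,\qquad v_j=\frac1n\sum_i\ \sup_{\|\eta-\theta^*\|\le r}\Sigma_{\pi^i}(\eta)_{jj}.
\end{equation}
Let $\Psi$ be the log moment generating function of $\nu_{\pi,\theta^*}$. Its Hessian is at most $I$. The density of $\nu_{\pi,\theta^*+u}$ with respect to $\nu_{\pi,\theta^*}$ therefore has second moment $e^{\Psi(2u)-2\Psi(u)}\le e^{\|u\|^2}$. By Cauchy-Schwarz and~\eqref{eq:key}, the $i$th supremum in~\eqref{eq:entry} is at most $\alpha^2e^{r^2/2}\,\E[(e^i_j)^4\mid W,\pi^i]^{1/2}$. Together with Lemma~\ref{lem:grad}, this gives
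\begin{equation}\label{eq:cond}
\E[ng_j^2+v_j\mid W]\le Ce^{r^2/2}\sqrt Q=m^{o(1)}\sqrt Q\qquad\text{for all }j.
\end{equation}

The set $\mathcal A=\{j:G_j\ge G_{(K)}-r\}$ is determined by $W$, and $\E|\mathcal A|\le Km^{o(1)}$ by Lemma~\ref{lem:ties}. Sum~\eqref{eq:cond} over $\mathcal A$, and apply Markov's inequality to this sum given $W$, to $|\mathcal A|$, and to $Q$. With~\eqref{eq:Delta} and~\eqref{eq:entry}, we find that w.h.p.
\[
\max_{j\in\mathcal A}\sqrt n\,|\Delta_j|\le\sqrt K\,m^{-1/400+o(1)}.
\]
Since $\gamma<10^{-3}$, this is $o(\epsilon)$ for $\epsilon=1/(K^2\log m)$.

If $G_{(k)}-G_{(k+1)}\le\epsilon$ then $N_k(\epsilon)\ge k+1$, while $N_k(\epsilon)\ge k$ always. By Lemma~\ref{lem:ties}, the probability that this occurs for some $k\le K$ is at most $K^2(e^{4\epsilon\sqrt{\log m}}-1)+K/m\to0$. So w.h.p.\ the first $K$ alternatives keep their order and stay ahead of the rest of $\mathcal A$. Every alternative outside $\mathcal A$ trails them by more than $r$, and $\sqrt n\|\Delta\|<r/2$ w.h.p.\ by~\eqref{eq:Delta}. It cannot overtake them either.
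\end{proof}

\section{Efficiency for Log-Concave Noise}

We return to general noise satisfying Condition~\ref{cond}. The identity~\eqref{eq:key} is no longer available, and we let $n$ grow, however slowly. As in~\cite{HOX}, we maximize the likelihood over a box.

\begin{thm}\label{thm:general}
Let $\hat\theta$ maximize $l$ over $[-B-1,B+1]^m$. As $\min(m,n)\to\infty$, uniformly in $\theta\in[-B,B]^m$,
\[
\E\|P(\hat\theta-\theta)\|^2=(1+o(1))\,\frac m{n\FI}.
\]
Every estimator, including one that observes all the utilities, has worst-case risk at least $(1-o(1))\,m/(n\FI)$.
\end{thm}

In this section, let $\Delta^\circ=\frac1{n\FI}\sum_iV'(\zeta^i)$, and let $\Delta$ be $\Delta^\circ$ with each coordinate clipped to $[-n^{-1/4},n^{-1/4}]$. Moment bounds for i.i.d.\ sums show that, in every $L^p$ with $p<\infty$, $\sqrt n\Delta^\circ_j$ is bounded and $\sqrt n(\Delta_j-\Delta^\circ_j)\to0$. We compare $\hat\theta$ with $\theta+\Delta$, which lies in the box.

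\subsection{The Gradient}

\begin{lem}\label{lem:grad2}
As $\min(m,n)\to\infty$, $\E\|\nabla l(\theta+\Delta)/n\|^2=o(m/n)$.
\end{lem}
\begin{proof}
Let $d^{i,s}$ and $\Sigma^{i,s}$ be the quantities in~\eqref{eq:score} for $\pi^i$ at $\theta+s\Delta$. With products of vectors taken coordinatewise,
\begin{align}
\frac{\nabla l(\theta+\Delta)}n={}&\frac1n\sum_i\big(\E[V'(\zeta^i)\mid\pi^i]-V'(\zeta^i)\big)+\Big(\FI\Delta^\circ-\frac1n\sum_iV''(\zeta^i)\,\Delta\Big)\notag\\
&+\frac1n\sum_i\int_0^1\big(V''(\zeta^i)-d^{i,s}\big)\Delta\,ds+\frac1n\sum_i\int_0^1\Sigma^{i,s}\Delta\,ds.\label{eq:four}
\end{align}
We show that each term has mean square $o(m/n)$. For the second term this follows from the law of large numbers and the moment bounds. For the last two, Jensen's inequality lets us fix $i=1$ and $s$. All estimates below are uniform in $s$.

Put $\eta=\theta+s\Delta$. Using~\eqref{eq:rep} for $\pi^1$ with fresh exponentials, draw $x=x(\eta)$ and $x'=x(\theta)$, indexed again by alternative. Then $\|x-x'\|_\infty\le n^{-1/4}$, and $x'$ has the same law and the same order as $X^1$. The empirical distribution functions of $x'$ and $X^1$ are both uniformly within $o_P(1)$ of the average distribution function of the $X^1_j$. These averages are tight, and their densities are bounded below on each bounded interval. Hence $x'_J-X^1_J\to0$ in probability for an independent uniform index $J$. Write $\xi=x-\eta$. By~\eqref{eq:V}, $V''(\xi_J)\le CV''(x'_J-\theta_J)$, which has bounded moments. By uniform integrability,
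\begin{equation}\label{eq:close}
V'(x'_J-\theta_J)-V'(\zeta^1_J)\to0,\qquad V''(\xi_J)-V''(\zeta^1_J)\to0\qquad\text{in every }L^p,\ p<\infty.
\end{equation}
The first term of~\eqref{eq:four} is an average of independent mean-zero vectors, each of mean square $o(m)$ by~\eqref{eq:close}. The third term is controlled by~\eqref{eq:close} and Cauchy-Schwarz.

For the fourth term, write $\Sigma=\Sigma^{1,s}$ and $d=d^{1,s}$. We first show that
\begin{equation}\label{eq:quad}
\E[\Delta^\top\Sigma\Delta]=o(m/n).
\end{equation}
This quadratic form is the variance of $\Delta\cdot V'(\xi)$ over the draw of $x$. Let $\chi$ clip its argument to $[-T,T]$, and set
\[
a_j=\frac{V''(\zeta^1_j)}{n\FI}\sum_{i\ne1}V'(\zeta^i_j).
\]
Given $\zeta^1$, the $a_j$ are independent with mean zero. Cut $\pi^1$ into blocks of consecutive positions, each of length between $m^{1/4}$ and $3m^{1/4}$, and let $\bar a$ replace $a$ by its average on each block. Then $\E\|\bar a\|^2\le Cm^{3/4}/n$, and eighth moments give $\E\|a\|_\infty^2\le Cm^{1/4}/n$. Decompose
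\[
\Delta\cdot V'(\xi)=\big[\Delta\cdot V'(\xi)-a\cdot\chi(x)\big]+\bar a\cdot\chi(x)+(a-\bar a)\cdot\chi(x).
\]
By~\eqref{eq:BL}, the expected variance of the bracket is at most
\[
m\,\E\big[\Delta_J^2V''(\xi_J)1\{|x_J|\ge T\}\big]+C_T\,m\,\E\big(\Delta_JV''(\xi_J)-a_J\big)^2,
\]
where $C_T$ depends on $T$. The first summand is at most $\epsilon_Tm/n$, where $\epsilon_T\to0$ as $T\to\infty$, because $x_J$ is tight. The second is $o(m/n)$ by~\eqref{eq:close}. Again by~\eqref{eq:BL}, $\bar a\cdot\chi(x)$ has variance at most $C_T\|\bar a\|^2$. Finally, $a-\bar a$ sums to zero on each block, and $\chi(x)$ is monotone along $\pi^1$ with total variation at most $2T$. So $|(a-\bar a)\cdot\chi(x)|\le12Tm^{1/4}\|a\|_\infty$. Letting $\min(m,n)\to\infty$ and then $T\to\infty$ proves~\eqref{eq:quad}.

Let $w=\Sigma\Delta$. From $0\preceq\Sigma\preceq\diag(d)$ we get $\sum_jw_j^2/d_j\le\Delta^\top\Sigma\Delta$. The matrix $\Sigma$ is symmetric and nonnegative with row sums $d$, so Jensen's inequality gives $\sum_jw_j^4/d_j^3\le\sum_jd_j\Delta_j^4$. By H\"older's inequality,
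\[
\E\|w\|^2\le\big(\E\,\Delta^\top\Sigma\Delta\big)^{1/2}\Big(\E\sum_jd_j\Delta_j^4\Big)^{1/4}\Big(\E\sum_jd_j^5\Big)^{1/4}.
\]
The three expectations are $o(m/n)$, $O(m/n^2)$ and $O(m)$, so $\E\|w\|^2=o(m/n)$.
\end{proof}

\subsection{The Curvature}

\begin{lem}\label{lem:curv2}
For each $\epsilon>0$ there is $c_\epsilon>0$ such that, for large $m$, every ranking and every $\eta\in[-B-1,B+1]^m$, we have $\Sigma_{jk}\ge c_\epsilon/m$ for all positions $\epsilon m\le j<k\le(1-\epsilon)m$.
\end{lem}
\begin{proof}
Constants here may depend on $\epsilon$. By Lemma~\ref{lem:couple}(b), $x=x(\eta)$ is within $B+1$ in each coordinate of $x(0)$, which is a sorted i.i.d.\ sample of the noise. Hence there is $T$ such that $x_j,x_k\in[-T,T]$ w.h.p., uniformly in $j,k,\eta$. By~\eqref{eq:V}, it also follows that $\one^\top\Sigma\one=\sum_pd_p\le Cm$. Differentiating $\E x_k$ in direction $\one$ gives $\Cov(x_k,\one\cdot V'(x-\eta))=1$, so $\Var x_k\ge c/m$.

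We claim that $(\log\lambda_p)'\le C$ on $[-T,T]$ for every $p$. Write
\[
U_p(t)=\int_{z_1>\dots>z_p>0}\ \prod_{u\le p}f(z_u+t-\eta_u)\,dz,
\]
and let $\E_t$ be expectation under the normalized integrand. Then $\lambda_p(t)=\E_t\sum_{u\le p}V'$ and $\lambda_p'(t)\le\E_t\sum_{u\le p}V''$, with arguments $z_u+t-\eta_u\ge-T-B-1$. On this range $V'$ is bounded below, so~\eqref{eq:V} gives $V''\le C+LV'$. Thus $\lambda_p'\le Cp+L\lambda_p$. By Lemma~\ref{lem:couple}(b), $\lambda_p(t)$ is at least its value at $\eta=(B+1)\one$, which is $p$ times the hazard rate of the noise at $t-B-1$. So $\lambda_p\ge cp$ on $[-T,T]$, and the claim follows.

Form $\tilde x$ by resampling $E_k,\dots,E_m$ in~\eqref{eq:rep} and keeping the other exponentials. Then
\[
2\Sigma_{jk}=\E\big[\big(V'(x_j-\eta_j)-V'(\tilde x_j-\eta_j)\big)\big(V'(x_k-\eta_k)-V'(\tilde x_k-\eta_k)\big)\big].
\]
The integrand is nonnegative by Lemma~\ref{lem:couple}(a). Suppose that $x_j,x_k,\tilde x_j,\tilde x_k\in[-T,T]$. As the $k$th coordinate moves from $x_k$ to $\tilde x_k$, coordinates $j,\dots,k$ stay in $[-T,T]$, and the claim gives
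\[
\frac{\partial x_j}{\partial x_k}=\prod_{p=j}^{k-1}\frac{\lambda_p(x_{p+1})}{\lambda_p(x_p)}\ge e^{-2CT}.
\]
So w.h.p.\ the integrand is at least $c(x_k-\tilde x_k)^2$. The variables $x_k$ and $\tilde x_k$ are i.i.d.\ with a log-concave density, and such a density is bounded by $C(\Var x_k)^{-1/2}\le C\sqrt m$. Hence $(x_k-\tilde x_k)^2\ge c/m$ with probability at least $1/2$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
The utilities are tight and the noise has full support. We can therefore fix $\epsilon$ so that, for large $m$, each agent puts each alternative in a position in $[\epsilon m,(1-\epsilon)m]$ with probability at least $0.9$. Call an alternative {\em regular} if at least $3n/4$ agents do so. By Hoeffding's inequality, the number $N$ of other alternatives has $\E N\le me^{-cn}$.

Let $u=\hat\theta-\theta-\Delta$, which has bounded coordinates. For each agent, $u^\top(\diag(d)-\Sigma)u=\sum_{j<k}\Sigma_{jk}(u_j-u_k)^2$. Any two regular alternatives are both in the above range for at least $n/2$ agents. If $N\le m/2$, then Lemmas~\ref{lem:couple}(c) and~\ref{lem:curv2} give, throughout the box,
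\[
-u^\top\nabla^2l\,u\ \ge\ \frac{cn}m\sum_{j<k\text{ regular}}(u_j-u_k)^2\ \ge\ \frac{cn}2\big(\|Pu\|^2-CN\big).
\]
Since $l(\hat\theta)\ge l(\theta+\Delta)$ and $\nabla l\perp\one$, Taylor's theorem yields
\[
\|Pu\|^2\le C\|\nabla l(\theta+\Delta)/n\|^2+CN.
\]
This also holds if $N>m/2$, because $u$ is bounded. By Lemma~\ref{lem:grad2}, $\E\|Pu\|^2=o(m/n)$. The first assertion follows, since $\E\|\Delta-\Delta^\circ\|^2=o(m/n)$ and $\E\|P\Delta^\circ\|^2=(m-1)/(n\FI)$.

The lower bound is the oracle argument of~\cite{HOX}, with a product prior. Draw the $\theta_j$ independently from the density $B^{-1}\cos^2(\pi t/(2B))$ on $[-B,B]$, whose Fisher information is $\pi^2/B^2$. Given all the utilities they remain independent. By the van Trees inequality~\cite{GL}, each has expected posterior variance at least $1/(n\FI+\pi^2/B^2)$. The Bayes risk is therefore at least $(m-1)/(n\FI+\pi^2/B^2)$.
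\end{proof}

\end{document}
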